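# A short proof of the tail asymptotics of a risk measure for heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gardes introduced a risk measure, defined as an infimum of distortion risk (DR) measures, which is finite for every heavy-tailed distribution. It depends on a reference DR measure and on a threshold chosen below the critical tail index of that measure. His main result is that, at high levels, it is equivalent to the reference DR measure if the tail index does not exceed the threshold, and to a Value-at-Risk otherwise. We give a short, self-contained proof. The tail quantile function lies between two Pareto quantile functions, and the infimum preserves these two inequalities. The argument shows that the upper moment constraint in the original definition can be dropped. It also gives an explicit error bound when the slowly varying part of the quantile function is normalized.

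**Keywords:** Distortion risk measure; heavy-tailed distribution; Potter's bounds; rate of convergence.

## 1 Introduction

Losses in insurance and finance are often modelled by distributions so heavy-tailed that their mean may be infinite. The Tail-Value-at-Risk is then infinite too, while the Value-at-Risk is finite but not sub-additive in general. Gardes [4] proposed a risk measure that passes from the first to the second as the tail becomes heavier. We recall the setting before describing our contribution.

**Background on distortion risk measures** Let $Q_X$ be the quantile function of a random variable $X$. We call $Q_X$ heavy-tailed with tail index $\gamma_X>0$ if, for all $t>0$,

$$\lim_{u\to1}\frac{Q_X(1-t(1-u))}{Q_X(u)}=t^{-\gamma_X}.\tag{1}$$

For a level $\beta\in(0,1)$, the tail quantile function is $Q_{X,\beta}(u):=Q_X(\beta+(1-\beta)u)$, $u\in[0,1]$. A probability measure $\nu$ on $[0,1]$ defines the distortion risk (DR) measure $\int Q_{X,\beta}\,d\nu$. All integrals with respect to such measures are over $[0,1]$. The uniform distribution gives the Tail-Value-at-Risk, and a Dirac measure gives a Value-at-Risk.

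For a single $\nu$, the behavior of this integral as $\beta\to1$ is well understood: see Zhu and Li [10] and El Methni and Stupfler [3], and Yang [9] for second-order expansions. Liu and Wang [6] study, more generally, the risk measures obtained by applying a law-invariant functional to the tail distribution.

**Motivation and contribution** The risk measure of Gardes [4] is an infimum of DR measures over an infinite class. Its tail asymptotics is the main result of that paper, [4, Proposition 2], and we know of no proof other than the one given there. That proof compares $Q_{X,\beta}/Q_X(\beta)$ with its Pareto limit up to an additive error. The error must then be integrated against measures that nearly attain the infimum and that vary with $\beta$. This requires an upper bound on their moments, and a case analysis to decide when they can equal the reference measure.

We put the error into the scale and the exponent of the Pareto function instead. The resulting inequalities pass through any integral, and then through any infimum, so near-minimizers never appear. The whole proof uses Jensen's inequality, a telescoping product and dominated convergence.

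Its two ingredients are known, and both are proved in full below. The value of the risk measure on Pareto distributions is due to Gardes [4, Proposition 1 and Lemma 3]. The two Pareto bounds are those of Potter [8]; see also Bingham *et al.* [2, Theorem 1.5.6] and de Haan and Ferreira [5, Proposition B.1.9]. Their use under an integral sign is standard, as in Mao *et al.* [7], and they occur in auxiliary steps of [4]. Our contribution is to observe that, applied to the infimum itself, they finish the proof.

Section 2 defines the risk measure. Section 3 states the main result and two by-products, and Section 4 contains the proofs.

## 2 The risk measure

Let $T(u):=(1-u)^{-1}$ for $u\in[0,1]$, with $T(1)=\infty$, so that $T^\gamma$ is the Pareto quantile function with tail index $\gamma$. For a probability measure $\nu$ on $[0,1]$, put

$$M_\nu(\gamma):=\int T^\gamma\,d\nu\in[1,\infty].$$

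For a non-empty class $\mathcal C$ of such measures and any quantile function $Q_X$, let

$$\overline\varrho_\beta(Q_X\mid\mathcal C):=\inf_{\nu\in\mathcal C}\int Q_{X,\beta}\,d\nu.\tag{2}$$

The integrals are well defined because $Q_{X,\beta}\ge Q_X(\beta)>-\infty$.

Throughout the paper, the reference probability measure $\mu$ and the threshold $\gamma_0$ satisfy

$$0<\gamma_0<\gamma_\mu^*:=\sup\{\gamma>0\mid M_\mu(\gamma)<\infty\}.$$

For $\kappa\in[1,\infty]$, the class $\mathcal P_\mu(\kappa,\gamma_0)$ consists of $\mu$ and of the probability measures $\nu$ such that

$$M_\nu(\gamma)\ge M_\mu(\gamma)\quad\text{for all }\gamma\in(0,\gamma_0],\tag{3}$$

$$M_\nu(\gamma)^{\gamma_0/\gamma}\le\kappa M_\mu(\gamma_0)\quad\text{for all }\gamma>0.\tag{4}$$

The risk measure of Gardes [4] is $\overline\varrho_\beta(\cdot\mid\mathcal P_\mu(\kappa,\gamma_0))$ with $\kappa<\infty$. We also set

$$b:=1-M_\mu(\gamma_0)^{-1/\gamma_0}\in[0,1),\qquad \Psi(\gamma):=M_\mu(\gamma\wedge\gamma_0)^{(\gamma\vee\gamma_0)/\gamma_0}\in[1,\infty).$$

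**Comments on the definition**

1) Taking $\kappa=\infty$ removes condition (4).

2) In [4], the DR measure $\int Q_{X,\beta}\,d\nu$ is written $\int Q_X\,d\nu_\beta$, where $\nu_\beta$ is the image of $\nu$ under $u\mapsto\beta+(1-\beta)u$, and $b$ is written $b(\mu,\gamma_0)$.

3) The Dirac measure $\delta_b$ belongs to $\mathcal P_\mu(\kappa,\gamma_0)$ by Lemma 1 below. The risk measure therefore lies between $Q_X(\beta)$ and $Q_{X,\beta}(b)$, and is finite.

## 3 Asymptotic properties

Our main result is the following form of [4, Proposition 2].

**Proposition 1** *Let $Q_X$ be heavy-tailed with tail index $\gamma_X>0$. For all $\gamma_0\in(0,\gamma_\mu^*)$ and $\kappa\in[1,\infty]$,*

$$\lim_{\beta\to1}\frac{\overline\varrho_\beta(Q_X\mid\mathcal P_\mu(\kappa,\gamma_0))}{Q_X(\beta)}=\Psi(\gamma_X)=\left[\int(1-u)^{-(\gamma_X\wedge\gamma_0)}d\mu(u)\right]^{(\gamma_X\vee\gamma_0)/\gamma_0}.\tag{5}$$

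*In addition, as $\beta\to1$,*

$$\overline\varrho_\beta(Q_X\mid\mathcal P_\mu(\kappa,\gamma_0))\sim\begin{cases}\int Q_X\,d\mu_\beta&\text{if }\gamma_X\le\gamma_0,\\[2pt] Q_X(\beta+(1-\beta)b)&\text{if }\gamma_X>\gamma_0.\end{cases}\tag{6}$$

The original statement also assumes that $\kappa<\infty$, that $\mu$ is convex, and that $Q_X$ is continuous and strictly increasing with a finite left endpoint. None of this is needed. Its remaining assumption (H.1), the continuity of $M_\mu$ on $(0,\gamma_\mu^*)$, always holds.

The convergence in (5) is not uniform in $Q_X$, even for a fixed tail index. Indeed, for $Q_X=T^\gamma+m$ with $m\ge0$, Lemma 1 shows that the ratio in (5) equals

$$1+\frac{\Psi(\gamma)-1}{1+m(1-\beta)^\gamma}.$$

For fixed $\beta$ this tends to $1$ as $m\to\infty$, whereas $\Psi(\gamma)>1$ unless $\mu=\delta_0$. The level $\beta(\varepsilon)$ in the remark following [4, Proposition 2] must thus be allowed to depend on $Q_X$. That remark then follows from (5).

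The rate of convergence in (5) is left open in [4, Section 4]. Our argument bounds it when the slowly varying part of $U_X(x):=Q_X(1-1/x)$ is normalized.

**Proposition 2** *Assume that, for some $\gamma_X>0$, $c>0$, $x_0>1$ and some bounded measurable function $\Delta$ tending to $0$ at infinity,*

$$U_X(x)=c\,x^{\gamma_X}\exp\left(\int_{x_0}^x\frac{\Delta(t)}{t}\,dt\right),\qquad x\ge x_0.\tag{7}$$

*Let $\eta(\beta):=\sup_{t\ge T(\beta)}|\Delta(t)|$. If $T(\beta)\ge x_0$ and $\eta(\beta)<\gamma_X$, then for all $\gamma_0\in(0,\gamma_\mu^*)$ and $\kappa\in[1,\infty]$,*

$$\left|\ln\frac{\overline\varrho_\beta(Q_X\mid\mathcal P_\mu(\kappa,\gamma_0))}{\Psi(\gamma_X)\,Q_X(\beta)}\right|\le L\,\eta(\beta),\qquad L:=\frac{\int T^{\gamma_0}\ln T\,d\mu}{M_\mu(\gamma_0)}<\infty.$$

The constant $L$ depends neither on $\kappa$ nor on $Q_X$. When $\mu$ is uniform, it equals $1/(1-\gamma_0)$.

Finally, (6) gives the tail sub-additivity of [4, Proposition 3] without any condition on the joint distribution, when $\mu$ has a non-decreasing density.

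**Proposition 3** *Assume that $\mu$ has a non-decreasing density on $[0,1]$, and let $\mathcal P=\mathcal P_\mu(\kappa,\gamma_0)$ with $\gamma_0\in(0,\gamma_\mu^*)$ and $\kappa\in[1,\infty]$. Let $X_1$ and $X_2$ be bounded from below, with heavy-tailed quantile functions whose tail indices are at most $\gamma_0$. For every $\varepsilon>0$ and all $\beta$ close enough to $1$,*

$$\overline\varrho_\beta(Q_{X_1+X_2}\mid\mathcal P)\le(1+\varepsilon)\left[\overline\varrho_\beta(Q_{X_1}\mid\mathcal P)+\overline\varrho_\beta(Q_{X_2}\mid\mathcal P)\right].$$

## Conclusion

The tail asymptotics of the risk measure of Gardes is determined by its values on Pareto distributions. To pass from these to a general heavy tail, one only needs the risk measure to be monotone and homogeneous, and these values to be continuous in the tail index. The upper moment constraint (4) plays no part in this passage.

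## 4 Proofs

The proof of Proposition 1 consists of Section 4.1 and the first proof of Section 4.2. It uses no result from [4] or from the theory of regular variation.

### 4.1 Preliminary results

We begin with the Pareto case.

**Lemma 1** *The measure $\delta_b$ belongs to $\mathcal P_\mu(\kappa,\gamma_0)$, and for all $\gamma>0$,*

$$\min\{M_\nu(\gamma)\mid\nu\in\mathcal P_\mu(\kappa,\gamma_0)\}=\Psi(\gamma).$$

**Proof** – By Jensen's inequality, $\gamma\mapsto M_\nu(\gamma)^{1/\gamma}$ is non-decreasing for every probability measure $\nu$. Since $M_{\delta_b}(\gamma)=M_\mu(\gamma_0)^{\gamma/\gamma_0}$, the measure $\delta_b$ satisfies (3), and it satisfies (4) because $\kappa\ge1$.

Every $\nu\in\mathcal P_\mu(\kappa,\gamma_0)$, including $\mu$, satisfies (3). For $\gamma\le\gamma_0$, this says that $M_\nu(\gamma)\ge\Psi(\gamma)$, with equality for $\nu=\mu$. For $\gamma>\gamma_0$,

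$$M_\nu(\gamma)\ge M_\nu(\gamma_0)^{\gamma/\gamma_0}\ge M_\mu(\gamma_0)^{\gamma/\gamma_0}=\Psi(\gamma),$$

with equality for $\nu=\delta_b$. ■

Next come Potter's bounds, with the classical proof for monotone functions.

**Lemma 2** *Let $Q_X$ satisfy (1), and let $a>1$ and $0<p<\gamma_X<q$. For all $\beta$ close enough to $1$, we have $Q_X(\beta)>0$ and*

$$a^{-p}\,T^p\le\frac{Q_{X,\beta}}{Q_X(\beta)}\le a^q\,T^q\quad\text{on }[0,1].\tag{8}$$

**Proof** – By (1), $U_X(ax)/U_X(x)\to a^{\gamma_X}>1$ as $x\to\infty$. Since $U_X$ is non-decreasing, this forces it to be eventually positive. Hence there is $x_1>1$ such that $U_X(x)>0$ and $a^p\le U_X(ax)/U_X(x)\le a^q$ for all $x\ge x_1$.

Let $x\ge x_1$ and $s\ge1$, and choose the integer $k\ge0$ with $a^k\le s<a^{k+1}$. Telescoping and monotonicity give

$$\left(\frac sa\right)^p\le a^{kp}\le\frac{U_X(a^kx)}{U_X(x)}\le\frac{U_X(sx)}{U_X(x)}\le\frac{U_X(a^{k+1}x)}{U_X(x)}\le a^{(k+1)q}\le(as)^q.$$

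With $x=T(\beta)\ge x_1$ and $s=T(u)$, this is (8) at $u<1$. At $u=1$ all three terms of (8) are infinite, the middle one by monotonicity. ■

### 4.2 Proofs of main results

**Proof of Proposition 1** – Let $\mathcal C$ be any non-empty class of probability measures on $[0,1]$, and put $\Phi(\gamma):=\inf_{\nu\in\mathcal C}M_\nu(\gamma)$. Integrate (8) with respect to $\nu$ and take the infimum over $\nu\in\mathcal C$. For all $\beta$ close enough to $1$,

$$a^{-p}\,\Phi(p)\le\frac{\overline\varrho_\beta(Q_X\mid\mathcal C)}{Q_X(\beta)}\le a^q\,\Phi(q).$$

Take the lower and upper limits as $\beta\to1$, and then let $a\downarrow1$, $p\uparrow\gamma_X$ and $q\downarrow\gamma_X$. We obtain

$$\lim_{\beta\to1}\frac{\overline\varrho_\beta(Q_X\mid\mathcal C)}{Q_X(\beta)}=\Phi(\gamma_X)\quad\text{whenever }\Phi\text{ is finite and continuous at }\gamma_X.\tag{9}$$

The function $M_\mu$ is finite and continuous on $(0,\gamma_\mu^*)$ by dominated convergence, since $T^\gamma\le T^{\gamma'}$ for $\gamma\le\gamma'<\gamma_\mu^*$. Hence $\Psi$ is continuous on $(0,\infty)$. By Lemma 1, (9) with $\mathcal C=\mathcal P_\mu(\kappa,\gamma_0)$ is (5).

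For (6), apply (9) with $\mathcal C=\{\mu\}$ if $\gamma_X\le\gamma_0$, and with $\mathcal C=\{\delta_b\}$ if $\gamma_X>\gamma_0$. In each case $\overline\varrho_\beta(Q_X\mid\mathcal C)$ is the right-hand side of (6), and $\Phi$ is continuous at $\gamma_X$ with $\Phi(\gamma_X)=\Psi(\gamma_X)\in[1,\infty)$. Comparison with (5) gives (6). ■

**Proof of Proposition 2** – Write $\eta=\eta(\beta)$. By (7), $T^{\gamma_X-\eta}\le Q_{X,\beta}/Q_X(\beta)\le T^{\gamma_X+\eta}$ on $[0,1]$. Integrating, taking the infimum and using Lemma 1, we get

$$\Psi(\gamma_X-\eta)\le\frac{\overline\varrho_\beta(Q_X\mid\mathcal P_\mu(\kappa,\gamma_0))}{Q_X(\beta)}\le\Psi(\gamma_X+\eta).$$

It remains to show that $\ln\Psi$ is $L$-Lipschitz. On $[0,\gamma_\mu^*)$, the function $h:=\ln M_\mu$ is non-decreasing, and convex by Hölder's inequality, with $h(0)=0$. Since $\gamma_0<\gamma_\mu^*$, differentiation under the integral sign gives $h'(\gamma_0)=L<\infty$. Every chord of $h$ over $[0,\gamma_0]$ thus has its slope in $[0,L]$. Now $\ln\Psi=h$ on $(0,\gamma_0]$, and on $[\gamma_0,\infty)$ the function $\ln\Psi$ is linear with slope $h(\gamma_0)/\gamma_0$, which is one of these chord slopes. ■

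**Proof of Proposition 3** – By Acerbi [1], if a probability measure $\pi$ on $[0,1]$ has a non-decreasing density, then $X\mapsto\int Q_X\,d\pi$ is sub-additive on bounded random variables. By truncation and monotone convergence, it is also sub-additive on random variables bounded from below. The measure $\mu_\beta$ has such a density, and $\mu\in\mathcal P$. Therefore

$$\overline\varrho_\beta(Q_{X_1+X_2}\mid\mathcal P)\le\int Q_{X_1+X_2}\,d\mu_\beta\le\int Q_{X_1}\,d\mu_\beta+\int Q_{X_2}\,d\mu_\beta.$$

By (6), the $i$-th term on the right is at most $(1+\varepsilon)\,\overline\varrho_\beta(Q_{X_i}\mid\mathcal P)$ for $\beta$ close enough to $1$. ■
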